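\documentclass[12pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Covariance Estimation by Model Selection\\ with an Optimal Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We select one of $M$ projections of the empirical covariance of $n$ i.i.d.\ replications of a process. We construct a data driven rule whose quadratic risk is at most a universal constant times that of the oracle, plus a remainder of order $(n^{-2}\log M)^{1-1/\beta}$ when the projection of the process on the oracle model has $2\beta$ moments. The inequality of Biscay, Lescornel and Loubes needs more than twelve moments for this risk, and its remainder is at least of order $M^{2/3}/n$. The new remainder is optimal for every $\beta$. With four moments only, selection costs a factor $\sqrt{\log M}$, and the exponent $1/2$ cannot be lowered.
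\end{abstract}
{\bf Keywords}: covariance estimation, model selection, oracle inequality, heavy tails, minimax lower bound.

\section{Introduction}

The covariance of a stochastic process is the basic input of kriging and of functional principal component analysis, and it must often be estimated with neither a parametric form nor a Gaussian assumption. Bigot, Biscay, Loubes and Mu\~niz-Alvarez \cite{BBLM} proposed to project the empirical covariance on a model chosen by penalization, in the spirit of Baraud \cite{Bar}. Their penalty involves unknown variances, which Biscay, Lescornel and Loubes \cite{BLL} replaced by estimates. Lescornel, Loubes and Chabriac \cite{LLC} treated the same problem by unbiased risk estimation, and Boileau et al.\ \cite{BHLD} studied cross-validation among general estimators for bounded data. All these oracle inequalities have a remainder of order $1/n$ at best, driven by the size of the whole process. Heavy tailed covariance estimation has also progressed a great deal, see \cite{Min,Cat,AZ,OR}, but these works do not compete with the oracle of a prescribed collection. In this paper we find the optimal remainder for an arbitrary finite collection.
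\vskip .1in

Let $X$ be a centered real process and let $x=(X(t_1),\dots,X(t_p))^\top$ be its values at fixed points. We observe independent copies $x_1,\dots,x_n$ of $x$ and wish to estimate $\Sigma=\E xx^\top$. Each model $m$ in a collection $\M$ of cardinality $M$ gives a projection estimator $\widehat\Sigma_m$ with risk $R_m=\E\|\widehat\Sigma_m-\Sigma\|^2$, and an oracle is a minimizer $m_0$ of $R_m$. We construct a rule $\widetilde m$ such that, for all $n$, all laws and all $\beta\in[1,\infty]$,
\[
\E\|\widehat\Sigma_{\widetilde m}-\Sigma\|^2\le C R_{m_0}+C\mu_{m_0,\beta}^2\left(\frac{\log (eM)}{n^2}\right)^{1-1/\beta}.
\]
Here $C$ is universal and $\mu_{m_0,\beta}$ is the $L^\beta$ norm of the squared length of the projection of $x$ on the oracle model. The rest of the process needs only a finite variance. For $\beta>2$ the remainder is of smaller order than $1/n$, and we prove that no estimator has a smaller one. The result is of a statistical nature: one ingredient of our rule comes from the minimax theorem, and we have no efficient algorithm for it. A polynomial time variant satisfies the same bound with $\log^2(eM)$ in place of $\log(eM)$.
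\vskip .1in

Section~\ref{s2} fixes the notation and recalls the earlier inequalities. Section~\ref{s3} contains the rule, its oracle inequality and the lower bounds. Section~\ref{s4} states the technical results behind them. The longer proofs are gathered in the Appendix.

\section{Statistical model and notations}\label{s2}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. The letter $C$ denotes a universal constant which may change from line to line. The law $P$ of $x$ is only assumed to satisfy $\E|x|^2<\infty$. Our upper bounds concern $\Sigma=\E xx^\top$ and do not use that $x$ is centered.

A model $m$ is a finite family of functions, and $\Pi_m$ is the orthogonal projection of $\R^p$ on the span of their values at $t_1,\dots,t_p$. Every orthogonal projection arises in this way. Set $\Pi_m^\perp=I-\Pi_m$ and
\[
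S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad \widehat\Sigma_m=\Pi_mS\Pi_m,\qquad \Sigma_m=\Pi_m\Sigma\Pi_m,\qquad L=\log(eM).
\]
By orthogonality, $R_m=B_m^2+V_m/n$, where
\[
B_m=\|\Sigma-\Sigma_m\|,\qquad V_m=\E\|\Pi_mxx^\top\Pi_m-\Sigma_m\|^2\in[0,\infty].
\]
In the notation of \cite{BLL}, $V_m=\delta_m^2D_m$ with $D_m=(\Tr\Pi_m)^2$. We also write $\Tr\Phi=\E\|xx^\top-\Sigma\|^2\in[0,\infty]$, so that $\Tr\Phi/n$ is the risk of $S$. For $\beta\in[1,\infty]$, let $\mu_{m,\beta}$ and $\mu_\beta$ be the $L^\beta$ norms of $|\Pi_mx|^2$ and of $|x|^2=\|xx^\top\|$.

The tails of the process inside a model are measured by
\[
\omega_m(u)=\min_{\tau\ge0}\left\{u\tau+\E\left(|\Pi_mx|^2-\tau\right)_+\right\},\qquad u>0,
\]
which is the classical $K$-functional of $|\Pi_mx|^2$ between $L^1$ and $L^\infty$. It is nondecreasing, and $\omega_m(cu)\le c\,\omega_m(u)$ for $c\ge1$. Moreover
\begin{equation}\label{omega}
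\min(u,1)\,\mu_{m,1}\le\omega_m(u)\le\min\left(\mu_{m,1},\;2\mu_{m,\beta}\,u^{1-1/\beta}\right).
\end{equation}
The upper bounds follow from the choices $\tau=0$ and $\tau=\mu_{m,\beta}u^{-1/\beta}$.

The earlier data driven rules of \cite{BLL,LLC} have the form
\begin{equation}\label{pen}
\widehat m\in\arg\min_{m\in\M}\left\{-\|\widehat\Sigma_m\|^2+\frac{\vartheta}{n^2}\sum_{i=1}^n\|\Pi_mx_ix_i^\top\Pi_m-\widehat\Sigma_m\|^2\right\}.
\end{equation}
In our notation, the main theorem of \cite{BLL} reads as follows.

\begin{theo}[\cite{BLL}]\label{old}
Let $\vartheta>1$, $0<q\le1$, $\beta>\max(2+4q,3+2q)$ and $2+4q<\kappa<\min(\beta,2\beta-4)$. Assume that $\mu_\beta<\infty$ and $\min_mV_m>0$. For $n$ beyond a threshold which depends on the law,
\begin{align*}
\left(\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^{2q}\right)^{1/q}\le C'\min_mR_m
&+\frac{C'}{n}\left(\mu_\beta^2+\|\Sigma\|^2\right)\Big(\sum_m\mu_\beta^\beta V_m^{-\beta/2}\Big)^{\frac1q-\frac2\kappa}\\
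&+\frac{C'}{n}\max_m\delta_m^2\,\Big(\sum_m\mu_\kappa^\kappa V_m^{-\kappa/2}D_m^{1+q}\Big)^{\frac1q},
\end{align*}
where $C'$ depends on $\vartheta,q,\beta,\kappa$.
\end{theo}

Since $V_m\le\mu_\beta^2$ and $1/q-2/\kappa\ge2/3$, this remainder is at least $C'M^{2/3}\mu_\beta^2/n$. For $q=1$ the theorem requires $\beta>6$, that is more than twelve moments of $X$. For $\vartheta=2n/(n-1)$, Theorem 4.3 of \cite{LLC} gives, under four moments and for all $\epsilon>0$,
\begin{equation}\label{ure}
\E\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\le(1+\epsilon)\min_mR_m+(4+\epsilon^{-1})\frac{\Tr\Phi}{n}.
\end{equation}
In both cases the remainder is at least of the order of the risk of $S$. Hence neither bound can show that selecting a model improves on the raw empirical covariance. We look for a remainder which involves the oracle model alone and can be negligible with respect to its risk.

\section{Main result: an oracle inequality with optimal remainder}\label{s3}

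The rule is assembled from two tools. The first is minimum distance selection \cite{Yat,DL}. Let $\mathcal T$ be a finite list of symmetric matrices, and let $\mathcal A$ be the set of the matrices $(T-T')/\|T-T'\|$ for $T\ne T'$ in $\mathcal T$. Given estimates $\widehat f(A)$ of $\ip{\Sigma}{A}$, choose
\begin{equation}\label{md}
\widehat T\in\arg\min_{T\in\mathcal T}\ \max_{A\in\mathcal A}|\widehat f(A)-\ip TA|.
\end{equation}
Ties are always broken by a fixed order, and an empty maximum is $0$. By \emph{trimmed selection at level $t\ge1$} on a sample of size $\nu$, we mean \eqref{md} with the following $\widehat f(A)$. Put $s=\lceil2t\rceil+3$, discard the $s$ largest and the $s$ smallest of the numbers $x_i^\top Ax_i$, and divide the sum of the remaining ones, if any, by $\nu$.

The second tool is the estimator $F_\tau$ of Proposition~\ref{bounded} below. It is designed for laws such that $|\Pi_mx|^2\le\tau$ for some unknown $m$.

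Set $k=\lceil\sqrt L\rceil$ and $\nu=\lfloor n/13\rfloor$. Take disjoint subsamples $\mathcal S_1,\dots,\mathcal S_{13}$ of size $\nu$, with empirical covariances $Y_1,\dots,Y_{13}$.
\begin{enumerate}
\item \emph{Pilot.} Choose $T_0$ among the matrices $\Pi_mY_1\Pi_m$ by trimmed selection at level $L$ on $\mathcal S_2$.
\item \emph{Scale.} Let $\widehat d\ge0$ be such that $\widehat d^{\,2}$ is the positive part of the median of $\ip{Y_{2i+1}-T_0}{Y_{2i+2}-T_0}$, $i=1,2,3$.
\item \emph{List.} Take $2k$ disjoint blocks of size $N=\lfloor\nu/(2k)\rfloor$ in $\mathcal S_9$. The list $\mathcal T$ contains $T_0$. If $\widehat d>0$, it also contains the value of $F_\tau$ on each union of $k$ blocks, for each $\tau=2^{-i}N\widehat d$ with $0\le i\le k$.
\item \emph{Selection.} Choose $T_1$ in $\mathcal T$ by trimmed selection at level $3k$ on $\mathcal S_{10}$.
\item \emph{Safeguard.} Choose $T_2$ in $\{T_1,Y_1\}$ by \eqref{md}, where $\widehat f(A)$ is the median of $\ip{Y_i}{A}$, $i=11,12,13$.
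\end{enumerate}
If $\nu<6k$, Steps 1 to 4 are replaced by $T_1=0$. If $n<13$, we simply set $T_2=0$. Finally,
\begin{equation}\label{rule}
\widetilde m\in\arg\min_{m\in\M}\|\widehat\Sigma_m-T_2\|,\qquad\widetilde\Sigma=\widehat\Sigma_{\widetilde m}.
\end{equation}
The rule depends only on the data and on the projections. It returns one of the original full sample estimators, so $\widetilde\Sigma$ is non-negative definite.

\begin{theo}\label{main}
There is a universal constant $C$ such that, for all $n,p\ge1$, every finite collection $\M$ and every law with $\E|x|^2<\infty$,
\begin{equation}\label{oracle}
\E\|\widetilde\Sigma-\Sigma\|^2\le C\min_{m\in\M}\left\{\|\Sigma-\Sigma_m\|^2+\frac{V_m}{n}+\omega_m\Big(\frac{\sqrt L}{n}\Big)^2\right\}.
\end{equation}
If $n\ge13$, the same estimator also satisfies, for all $0<\epsilon\le1$,
\begin{equation}\label{oracle2}
\E\|\widetilde\Sigma-\Sigma\|^2\le(1+\epsilon)\min_{m\in\M}R_m+\frac C\epsilon\,\frac{\Tr\Phi}{n}.
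\end{equation}
\end{theo}

The new inequality is \eqref{oracle}. The role of \eqref{oracle2} is to show that the guarantee \eqref{ure} is kept, up to the constant in its remainder.

\begin{cor}\label{coro}
Under the same assumptions, the following bounds hold.
\begin{enumerate}
\item[(a)] For every $\beta\in[1,\infty]$,
\[
\E\|\widetilde\Sigma-\Sigma\|^2\le C\min_{m\in\M}\left\{R_m+\mu_{m,\beta}^2\left(L/n^2\right)^{1-1/\beta}\right\}.
\]
\item[(b)] For every law,
\[
\E\|\widetilde\Sigma-\Sigma\|^2\le C\min(\sqrt L,n)\Big(\min_{m\in\M}R_m+\frac{\|\Sigma\|^2}{n}\Big).
\]
\item[(c)] If $x$ is centered Gaussian and $L\le n/\log^2(en)$, then $\E\|\widetilde\Sigma-\Sigma\|^2\le C\min_mR_m$.
\end{enumerate}
\end{cor}

By Jensen's inequality, these bounds also hold for $(\E\|\widetilde\Sigma-\Sigma\|^{2q})^{1/q}$ with $q\le1$. Thus (a) with $\beta=2$ already gives the bound of Theorem~\ref{old} for $\widetilde\Sigma$, with four moments, for all $n$, and with $\sqrt{\log(eM)}$ in place of a power of $M$. Under the assumption $\beta>6$ of Theorem~\ref{old}, the order of the remainder drops from at least $M^{2/3}n^{-1}$ to at most $L^{5/6}n^{-5/3}$.

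The next theorem shows that (a) and (b) cannot be improved, even by estimators which are not of the form $\widehat\Sigma_m$.

\begin{theo}\label{lower}
Let $K\ge1$ and $\epsilon>0$. There is $\ell_0=\ell_0(K,\epsilon)$ such that, whenever $\ell_0\le\ell\le n^2$, each of the following statements holds for some $p$ and some collection of rank one models with $\log M\le\ell$.
\begin{enumerate}
\item[(a)] For every estimator $T$, there are a centered law and a model $m$ such that, for all $\beta\in[1,\infty]$, we have $0<\mu_{m,\beta}<\infty$ and
\[
\E\|T-\Sigma\|^2\ge KR_m+\frac{1}{CK}\,\mu_{m,\beta}^2\left(\ell/n^2\right)^{1-1/\beta}.
\]
\item[(b)] For every estimator $T$, there is a centered bounded law with $\Sigma\ne0$ such that
\[
\E\|T-\Sigma\|^2\ge\ell^{1/2-\epsilon}\Big(\min_{m\in\M}R_m+\frac{\|\Sigma\|^2}{n}\Big).
\]
\end{enumerate}
\end{theo}

For $\log M\le n^2$, the worst case factor in Corollary~\ref{coro}(b) is therefore $(\log M)^{1/2+o(1)}$. For comparison, selection among $M$ models for a Gaussian mean costs a factor $\log M$ in the worst case \cite{BM}. We have not optimized $C$, and we do not know whether $R_m$ can be given the coefficient $1+\epsilon$ in \eqref{oracle}.

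A change of rule was necessary, because no penalty of the form \eqref{pen} satisfies \eqref{oracle}.

\begin{prop}\label{fail}
Let $\vartheta>0$, let $j>\vartheta$ be an integer, and let $n\ge j$ and $p\ge2jn$. There are a collection and a centered law with $|x|=1$ for which the right side of \eqref{oracle} is at most $C/p$, while the rule \eqref{pen} satisfies $\|\widehat\Sigma_{\widehat m}-\Sigma\|^2\ge(2jn)^{-2}$ almost surely.
\end{prop}

The proof of Theorem~\ref{main} has two parts. We first treat laws which are bounded on a good model, and this is where the square root of $L$ appears. We then remove the boundedness by guessing which blocks of data contain no large observation. There are only $e^{O(\sqrt L)}$ guesses, few enough for trimmed selection to choose among them.

\section{Technical results}\label{s4}

\subsection{Bounded models and selection from a list}

When a model $m$ is fixed, we write $a=\Pi_mx$ and $b=\Pi_m^\perp x$. All our bounds rest on the inequality
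\[
\|\E bb^\top\|=\|\Pi_m^\perp\Sigma\Pi_m^\perp\|\le B_m.
\]
Since $bb^\top$ is non-negative definite, it means that the bias of a model also controls the noise outside this model.

\begin{prop}\label{bounded}
For each $\nu\ge3$ there are estimators $F_\tau$, $\tau>0$, based on $\nu$ observations, with symmetric values and jointly measurable in $\tau$ and the data, with the following property. For every $m\in\M$ and every law such that $|\Pi_mx|^2\le\tau$ almost surely,
\[
\E\|F_\tau-\Sigma\|^2\le C\left(B_m^2+\frac{V_m}{\nu}+\frac{\tau^2L}{\nu^2}\right).
\]
\end{prop}

The idea is the following. Under any prior, a typical observation carries information of order at most $L/\nu$ about the model. To test a candidate covariance, we use the rank one matrix $zz^\top$, where $z$ is one observation simulated from this candidate. The selection bias is then governed by $L/\nu$ instead of $L$.

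The ingredients of this argument are known. The chain rule for predictive laws is used as in Yang and Barron \cite{YB}, and the symmetry of posterior sampling as in Russo and Van Roy \cite{RV}. The control of selection bias by mutual information is due to \cite{RZ,XR}, and is related to the random perturbation of directions in \cite{Cat}. For the passage from Bayesian information bounds to minimax bounds, see for instance \cite{HMK}.

\begin{prop}\label{select}
Let $\mathcal T$ be a deterministic list of at most $e^t$ symmetric matrices, $t\ge1$. Let $\widehat T$ be given by trimmed selection at level $t$ on $\nu$ observations. Then, for every $m\in\M$,
\[
\E\|\widehat T-\Sigma\|^2\le C\left(\min_{T\in\mathcal T}\|T-\Sigma\|^2+B_m^2+\frac{V_m}{\nu}+\omega_m(t/\nu)^2\right).
\]
\end{prop}

Its proof compares trimming with clipping, as in \cite{LM,OR}. For $n\ge13$, one may use the pilot $T_0$ of Step 1 instead of $T_2$ in \eqref{rule}. By Proposition~\ref{select} and the triangle inequality, this gives \eqref{oracle} with $\omega_m(L/n)$ in place of $\omega_m(\sqrt L/n)$. This is the variant announced in the introduction. Its cost is polynomial in $n$, $p$ and $M$.

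\subsection{Auxiliary lemmas}

We use the following classical facts, together with symmetrization \cite{BLM} and the chain rule and data processing inequality for mutual information \cite{CT}.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{BLM}. The mean of $\nu$ independent copies of $\xi$, with $|\xi|\le c$, is within $\sqrt{2y\E\xi^2/\nu}+2cy/\nu$ of $\E\xi$ with probability at least $1-2e^{-y}$.
\item \emph{The Donsker--Varadhan inequality} \cite{BLM}, in conditional form. Let $Z,Z',U$ be discrete and let $\Psi$ be bounded. If $\E[e^{\Psi(Z,z,U)}\mid U]\le1$ for every fixed $z$, then $\E\Psi(Z,Z',U)\le I(Z;Z'\mid U)$.
\item \emph{The minimax theorem} \cite{Sio}. For a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum can be exchanged.
\item \emph{The Schwartz--Zippel lemma} \cite{Sch}. A nonzero polynomial of total degree at most $D$ over the finite field $\F_Q$ vanishes on at most a fraction $D/Q$ of the points.
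\end{itemize}

\begin{lem}\label{elem}
\begin{enumerate}
\item[(i)] If $H$ is non-negative definite and $\Pi$ is an orthogonal projection, then $\|H\|\le\|\Pi H\Pi\|+\|\Pi^\perp H\Pi^\perp\|$.
\item[(ii)] If $Z_1,Z_2,Z_3$ are i.i.d.\ and real, then $\E\,\mathrm{med}(Z_1,Z_2,Z_3)^2\le3(\E|Z_1|)^2$.
\item[(iii)] With $\zeta=\max_{A\in\mathcal A}|\widehat f(A)-\ip\Sigma A|$, the choice \eqref{md} satisfies
\[
\|\widehat T-\Sigma\|\le3\min_{T\in\mathcal T}\|T-\Sigma\|+2\zeta.
\]
\end{enumerate}
\end{lem}

\begin{lem}\label{lone}
Let $Y,Y'$ be the empirical covariances of two independent samples of size $\nu$. Let $m\in\M$ and $\rho=B_m+\sqrt{V_m/\nu}+\omega_m(1/\nu)$. For every symmetric matrix $A$,
\[
\E|\ip{Y-\Sigma}{A}|\le C\rho\|A\|,\qquad\E|\ip{Y-\Sigma}{Y'-\Sigma}|\le C\rho^2.
\]
\end{lem}

\section{Appendix}

\subsection{Proof of Proposition \ref{bounded}}

In this proof $N=\lfloor\nu/3\rfloor\ge\nu/5$. Let $\mathcal X\subset\R^p$ be a lattice such that every point of $\R^p$ is within $1/(2N)$ of $\mathcal X$. Let $\Theta$ be the set of pairs $\theta=(m,P)$, where $m\in\M$ and $P$ is a law on $\mathcal X$ with finite second moment such that $|\Pi_mx|\le1$ almost surely. The quantities $\Sigma$, $\Sigma_m$ and $\rho(\theta)=B_m^2+V_m/N$ are functions of $\theta$. We first bound the Bayes risk for every finitely supported prior on $\Theta$.

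\medskip\noindent\textbf{The Bayesian setting.}
Draw $\theta=(m,P)$ from such a prior, then $x_1,\dots,x_{3N}$ independently from $P$. Put $r^2=\E\rho(\theta)$. By the chain rule,
\[
\sum_{j=N}^{2N-1}I(m;x_{j+1}\mid x_1,\dots,x_j)\le\log M.
\]
We can therefore fix $j\in\{N,\dots,2N-1\}$ such that, with $U=(x_1,\dots,x_j)$,
\begin{equation}\label{info}
I(m;x_{j+1}\mid U)\le L/N.
\end{equation}
Let $W=(x_{j+1},\dots,x_{j+N})$ and let $P_N$ be its empirical measure. Below, $P$ and $P_N$ integrate the variable $x$ only, and $a=\Pi_mx$, $b=\Pi_m^\perp x$.

For each model $l$ of positive probability given $U$, let $\overline P_l$ be the law of $x_{j+1}$ given $U$ and $m=l$. Its second moment matrix is $\Gamma_l=\E[\Sigma\mid U,m=l]$, and it is carried by $\{z:|\Pi_lz|\le1\}$. Set
\[
H_l=\Pi_l^\perp\Gamma_l\Pi_l^\perp,\qquad G=\Pi_m^\perp\Sigma\Pi_m^\perp,\qquad Z=(P_N-P)aa^\top.
\]
Then
\begin{equation}\label{five}
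\E\|\Sigma-\Sigma_m\|^2,\quad\E\|G\|^2,\quad\E\|Z\|^2,\quad\E\|H_m\|^2,\quad\E\|\Sigma-\Gamma_m\|^2\quad\le\ r^2.
\end{equation}
The first three bounds follow from the definition of $r$, and the fourth from $H_m=\E[G\mid U,m]$. For the last one, $\Gamma_m$ is the best predictor of $\Sigma$ based on $(U,m)$, and the predictor $N^{-1}\sum_{i\le N}\Pi_mx_ix_i^\top\Pi_m$ has risk $r^2$.

Given all these variables, draw $m'$ from the conditional law of $m$ given $(U,W)$. Given also $m'$, draw $z$ from $\overline P_m$ and $z'$ from $\overline P_{m'}$. We shall bound
\[
\Delta^2=\E\|\Gamma_m-\Gamma_{m'}\|^2,
\]
which is finite because the prior has finite support. Let $\chi(y)=\min(y^2,4)$. This function is $4$-Lipschitz, and
\begin{equation}\label{chi}
0\le y^2-\chi(y)\le4(y-y_0)^2\qquad\text{whenever }|y_0|\le1.
\end{equation}
Since $(U,W,m,z)$ and $(U,W,m',z')$ have the same law,
\begin{equation}\label{exch}
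\E P_N\chi(x^\top z)=\E P_N\chi(x^\top z').
\end{equation}

\medskip\noindent\textbf{Study of the left side of \eqref{exch}.}
Given $(\theta,U)$, the vector $z$ is independent of $W$, so $P_N$ may be replaced by $P$. Apply \eqref{chi} with $y_0=a^\top z=a^\top\Pi_mz$. This gives
\begin{equation}\label{left}
\E P_N\chi(x^\top z)\ge\E\ip{\Sigma}{\Gamma_m}-4\E\ip{G}{H_m}\ge\E\ip{\Sigma}{\Gamma_m}-4r^2.
\end{equation}

\medskip\noindent\textbf{Study of the right side of \eqref{exch}.}
Given $U$, the sequence $(\theta,W)\to m'\to z'$ is a Markov chain. Moreover $(U,m',z')$ has the law of $(U,m,x_{j+1})$. By data processing and \eqref{info},
\[
I\big((\theta,W);z'\mid U\big)\le I(m';z'\mid U)\le L/N.
\]
Put $\xi(x)=\chi(x^\top z')-\chi(a^\top z')$. This function depends on $m$ and $z'$, but not on $m'$. It satisfies $|\xi|\le4$ and $|\xi|\le4|b^\top z'|$. If $z'$ is replaced by a fixed vector, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that
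\[
\E\left[\exp\Big(\frac N4(P_N-P)\xi-\frac N{16}P\xi^2\Big)\,\Big|\,\theta,U\right]\le1.
\]
The Donsker--Varadhan inequality then yields, for the random vector $z'$,
\begin{equation}\label{dv}
\E(P_N-P)\xi\le\frac14\E P\xi^2+\frac{4L}{N^2}\le4\E\ip{G}{\Gamma_{m'}}+\frac{4L}{N^2}.
\end{equation}
Next, by \eqref{chi} with $y=a^\top z'$ and $y_0=a^\top\Pi_{m'}z'$,
\begin{align*}
P_N\chi(x^\top z')&=P\chi(x^\top z')+P_N\chi(a^\top z')-P\chi(a^\top z')+(P_N-P)\xi\\
&\le P(x^\top z')^2+(P_N-P)(a^\top z')^2+4P(a^\top\Pi_{m'}^\perp z')^2+(P_N-P)\xi.
\end{align*}
Taking expectations and using \eqref{dv}, we get
\begin{equation}\label{right}
\begin{split}
\E P_N\chi(x^\top z')\le{}&\E\ip{\Sigma}{\Gamma_{m'}}+\E\ip{Z}{\Gamma_{m'}}\\
&+4\E\ip{\Sigma_m}{H_{m'}}+4\E\ip{G}{\Gamma_{m'}}+\frac{4L}{N^2}.
\end{split}
\end{equation}

\medskip\noindent\textbf{The Bayes risk.}
We have $\E[Z\mid\theta,U]=0$, and $(\Gamma_{m'},H_{m'})$ has the law of $(\Gamma_m,H_m)$. Hence \eqref{five} and the Cauchy--Schwarz inequality give
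\begin{align*}
\E\ip{Z}{\Gamma_{m'}}&=\E\ip{Z}{\Gamma_{m'}-\Gamma_m}\le r\Delta,\\
\E\ip{\Sigma_m}{H_{m'}}&=\E\ip{\Sigma_m-\Gamma_{m'}}{H_{m'}}+\E\|H_{m'}\|^2\le r\Delta+3r^2,\\
\E\ip{G}{\Gamma_{m'}}&=\E\ip{G}{\Gamma_{m'}-\Gamma_m}+\E\ip{G}{H_m}\le r\Delta+r^2,\\
\E\ip{\Sigma}{\Gamma_m-\Gamma_{m'}}&=\tfrac12\Delta^2+\E\ip{\Sigma-\Gamma_m}{\Gamma_m-\Gamma_{m'}}\ge\tfrac12\Delta^2-r\Delta.
\end{align*}
Together with \eqref{exch}, \eqref{left} and \eqref{right}, they imply
\[
\tfrac12\Delta^2\le10r\Delta+20r^2+4L/N^2.
\]
As $10r\Delta\le\Delta^2/4+100r^2$, we obtain $\Delta^2\le480r^2+16L/N^2$.

The estimator $T=\E[\Sigma_m\mid U,W]$ takes its values in the unit Frobenius ball. Since $m'$ is independent of $\theta$ given $(U,W)$,
\begin{equation}\label{bayes}
\E\|T-\Sigma_m\|^2\le\E\|\Gamma_{m'}-\Sigma_m\|^2\le(2r+\Delta)^2\le10^3\left(\E\rho(\theta)+L/N^2\right).
\end{equation}

\medskip\noindent\textbf{One estimator for all laws.}
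Let $\mathcal D$ be the set of all maps from the countable set $\mathcal X^{3N}$ to the unit ball of symmetric matrices. It is convex, compact and metrizable for pointwise convergence. For $\theta\in\Theta$, the function
\[
\varphi_\theta(T)=\E_\theta\|T-\Sigma_m\|^2-10^3\left(\rho(\theta)+L/N^2\right)
\]
is convex on $\mathcal D$, and continuous by dominated convergence. By \eqref{bayes} and the minimax theorem, $\min_{T\in\mathcal D}\max_{\theta\in\Theta_0}\varphi_\theta(T)\le0$ for every finite $\Theta_0\subset\Theta$. The closed sets $\{\varphi_\theta\le0\}$ thus have the finite intersection property. By compactness, some $T^*\in\mathcal D$ belongs to all of them.

\medskip\noindent\textbf{Rounding.}
Suppose first that $\tau=1/4$. Round $x$ measurably to $y\in\mathcal X$ with $|y-x|\le\varepsilon=1/(2N)$. Then $|\Pi_my|\le1$. For any matrix $A$ we have $\E|x^\top A(y-x)|\le\varepsilon\|\Sigma\|^{1/2}\|A\|$, and $\|\Sigma\|\le1+B_m$. Therefore
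\[
\|\E yy^\top-\Sigma\|\le2\varepsilon\|\Sigma\|^{1/2}+\varepsilon^2\le3\varepsilon+B_m.
\]
So the bias of $m$ for the law of $y$ is at most $3\varepsilon+2B_m$. Since $\|\Pi_m(yy^\top-xx^\top)\Pi_m\|\le2\varepsilon$, its variance term is at most $(\sqrt{V_m}+2\varepsilon)^2$. Let $F_{1/4}$ be $T^*$ applied to the first $3N$ rounded observations. It satisfies the required bound, because $\varepsilon^2\le L/N^2$. For general $\tau$, set
\[
F_\tau(x_1,\dots,x_\nu)=4\tau\,F_{1/4}\Big(\frac{x_1}{2\sqrt\tau},\dots,\frac{x_\nu}{2\sqrt\tau}\Big).
\]
The bound follows by homogeneity.\qed

\subsection{Proof of Proposition \ref{select}}

Let $\tau$ attain the minimum in $\omega=\omega_m(t/\nu)$, and put $\gamma=B_m+\omega$. If $\gamma=0$, then $x=0$ almost surely by \eqref{omega}, and Lemma~\ref{elem}(iii) applies with $\zeta=0$. So assume $\gamma>0$ and $V_m<\infty$. Let $P_\nu$ be the empirical measure.

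Set $\phi=a\min(1,\sqrt\tau/|a|)$, with $\phi=0$ if $a=0$, and $g=x-\phi$. We have $|\Pi_mg|^2\le(|a|^2-\tau)_+$ and $\Pi_m^\perp g=b$. Hence $\|\E gg^\top\|\le\gamma$ by Lemma~\ref{elem}(i). The matrix $\phi\phi^\top$ is the projection of $aa^\top$ on the Frobenius ball of radius $\tau$. This projection is $1$-Lipschitz and so does not increase the variance, which gives
\begin{equation}\label{varphi}
\E\|(P_\nu-P)\phi\phi^\top\|^2\le V_m/\nu.
\end{equation}

Fix $A\in\mathcal A$, and put $f=x^\top Ax$, $f_0=\phi^\top A\phi$ and $h=g^\top(A^2)^{1/2}g$. Since $\|A\|=1$, we have $|Ag|^2\le h$ and
\[
\E h\le\gamma,\qquad|f_0|\le\tau,\qquad|f-f_0|\le2\sqrt{\tau h}+h.
\]
For $u\ge1$, let $\lambda=u(\tau+e^2\nu\gamma/s)$. As $5\le s\le6t$, we have $\lambda s/\nu\le Cu\gamma$. Let $\psi$ be the projection on $[-4\lambda,4\lambda]$ and let $\xi=\psi(f)-f_0$. If $h\le\lambda$, then $|f|\le4\lambda$ and $|\xi|\le3\sqrt{\lambda h}$. If $h>\lambda$, then $|f|\le4h$ and $|\xi|\le5\lambda\le5\sqrt{\lambda h}$. Consequently
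\[
|\xi|\le5\lambda,\qquad\E\xi^2\le25\lambda\gamma,\qquad|\E\psi(f)-\ip\Sigma A|\le4\gamma.
\]

The probability that at least $s$ observations satisfy $h>\lambda$ is at most $\binom\nu s(\gamma/\lambda)^s\le(eu)^{-s}$. Outside this event, all the values kept by the trimming lie in $[-4\lambda,4\lambda]$. At most $2s$ values are discarded, so
\[
|\widehat f(A)-P_\nu\psi(f)|\le8\lambda s/\nu\le Cu\gamma.
\]
By Bernstein's inequality with $y=su$, we also have $|(P_\nu-P)\xi|\le Cu^2\gamma$, except with probability $2e^{-su}\le2(eu)^{-s}$. Finally $|(P_\nu-P)f_0|\le\|(P_\nu-P)\phi\phi^\top\|$.

The set $\mathcal A$ has at most $e^{2t}\le e^s$ elements. A union bound shows that, for every $u\ge1$,
\[
\Pro\left(\zeta>\|(P_\nu-P)\phi\phi^\top\|+Cu^2\gamma\right)\le3u^{-s}\le3u^{-5}.
\]
Integrating this tail and using \eqref{varphi}, we get $\E\zeta^2\le C(V_m/\nu+\gamma^2)$. Lemma~\ref{elem}(iii) concludes the proof.\qed

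\subsection{Proof of Theorem \ref{main} and Corollary \ref{coro}}

Fix a model $m$ and put $r^2=R_m+\omega_m(\sqrt L/n)^2$. We may assume $r<\infty$, which is automatic when $\Tr\Phi<\infty$. If $r=0$, then $x=0$ almost surely and there is nothing to prove. The main task is to show that
\begin{equation}\label{goal}
\E\|T_1-\Sigma\|^2\le Cr^2.
\end{equation}
If $\nu<6k$, then $n<78k\le156\sqrt L$. By \eqref{omega}, $\|\Sigma\|\le B_m+\mu_{m,1}\le Cr$, so $T_1=0$ satisfies \eqref{goal}. Assume now that $\nu\ge6k$. Then $\nu\ge n/25$, $N\ge3$ and $kN\ge\nu/4$. In particular $1/N\le200\sqrt L/n$.

\medskip\noindent\textbf{Study of the pilot and of the scale.}
Let $d=\|T_0-\Sigma\|$. Apply Proposition~\ref{select} conditionally on $\mathcal S_1$. Since $\omega_m(L/\nu)\le25k\,\omega_m(\sqrt L/n)$, we get
\begin{equation}\label{pilot}
\E d^2\le Ck^2r^2.
\end{equation}
We have the identity
\[
\ip{Y_3-T_0}{Y_4-T_0}-d^2=\ip{Y_3-\Sigma}{Y_4-\Sigma}+\ip{Y_3+Y_4-2\Sigma}{\Sigma-T_0}.
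\]
Lemmas~\ref{lone} and~\ref{elem}(ii) thus give $\E[(\widehat d^{\,2}-d^2)^2\mid T_0]\le C(r^2+rd)^2$. By Markov's inequality,
\begin{equation}\label{scale}
\Pro\big(\widehat d\notin[d/2,2d]\mid T_0\big)\le Cr^2/d^2\qquad\text{on }\{d\ge r\}.
\end{equation}

\medskip\noindent\textbf{Study of one truncation level.}
Let $\tau_0$ attain the minimum in $w=\omega_m(1/N)$. Then $w\le200r$ and $\tau_0\le Nw$. Put $c_1=3200$, and fix $\sigma\ge c_1r$ and $\tau=N\sigma$. As $\sigma\ge16w$, we have $\tau\ge2\tau_0$, and so
\[
\E|a|^2\mathbf 1_{\{|a|^2>\tau\}}\le2\E(|a|^2-\tau_0)_+\le2w,\qquad\varepsilon:=\Pro(|a|^2>\tau)\le\frac1{8N}.
\]
Let $P^\tau$ be the law of $x$ given $|a|^2\le\tau$, and let $\Sigma^\tau$ be its second moment matrix. With $H=\E xx^\top\mathbf 1_{\{|a|^2>\tau\}}$,
\[
\Sigma^\tau-\Sigma=\frac{\varepsilon\Sigma-H}{1-\varepsilon}.
\]
Lemma~\ref{elem}(i) gives $\|H\|\le2w+B_m$, and \eqref{omega} gives $\varepsilon\|\Sigma\|\le B_m+\mu_{m,1}/N\le B_m+w$. Hence $\|\Sigma^\tau-\Sigma\|\le Cr$, and the bias of $m$ under $P^\tau$ is at most $Cr$. Its variance term is at most $V_m/(1-\varepsilon)$, because $P^\tau\le P/(1-\varepsilon)$.

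Call a block clean if all its observations satisfy $|a|^2\le\tau$. The blocks are independent, and each fails to be clean with probability at most $1/8$. So there are at least $k$ clean blocks, except with probability at most $\binom{2k}{k}8^{-k}\le2^{-k}$. Condition on the set of clean blocks, and suppose it has at least $k$ elements. The first $k$ clean blocks then form an i.i.d.\ sample of size $kN$ from $P^\tau$. By Proposition~\ref{bounded}, the value of $F_\tau$ on this sample has conditional mean squared distance to $\Sigma$ at most
\begin{equation}\label{clean}
C\left(r^2+\frac{\tau^2L}{k^2N^2}\right)\le C\sigma^2.
\end{equation}

\medskip\noindent\textbf{Study of the list.}
Let $d_*=\min_{T\in\mathcal T}\|T-\Sigma\|$. We always have $d_*\le d$, since $T_0\in\mathcal T$. Suppose that $d>2c_1r$ and $\widehat d\in[d/2,2d]$. Let $\sigma$ be the smallest of the numbers $2^{-i}\widehat d$, $0\le i\le k$, which is at least $c_1r$. It exists and satisfies
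\[
\sigma\le\max(2c_1r,\;2^{1-k}d).
\]
It is determined by $\mathcal S_1,\dots,\mathcal S_8$, so the previous paragraph applies conditionally on these subsamples. We use \eqref{clean} when there are $k$ clean blocks, and $d_*\le d$ when there are not. We also use $d_*\le d$ on the event in \eqref{scale} and when $d\le2c_1r$. In all cases,
\[
\E[d_*^2\mid T_0]\le Cr^2+C2^{-k}d^2.
\]
By \eqref{pilot}, $\E d_*^2\le C(1+k^22^{-k})r^2\le Cr^2$.

The list has at most $1+(k+1)4^k\le e^{3k}$ elements and is independent of $\mathcal S_{10}$. Since $\omega_m(3k/\nu)\le Cr$, Proposition~\ref{select} proves \eqref{goal}.

\medskip\noindent\textbf{Conclusion.}
Let $n\ge13$. In Step 5, the set $\mathcal A$ is empty or equal to $\{A,-A\}$, with $A$ independent of $Y_{11},Y_{12},Y_{13}$. Given $A$, the mean of $|\ip{Y_{11}-\Sigma}{A}|$ is at most $Cr$ by Lemma~\ref{lone}. It is also at most $(\Tr\Phi/\nu)^{1/2}$. Moreover $\E\|Y_1-\Sigma\|^2=\Tr\Phi/\nu$. By \eqref{goal} and Lemma~\ref{elem}(ii) and (iii),
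\[
\E\|T_2-\Sigma\|^2\le C\min\left(r^2,\Tr\Phi/n\right).
\]
If $n<13$, the bound $Cr^2$ still holds, since $T_2=T_1=0$. Finally, by \eqref{rule},
\[
\|\widetilde\Sigma-\Sigma\|\le\|\widehat\Sigma_m-T_2\|+\|T_2-\Sigma\|\le\|\widehat\Sigma_m-\Sigma\|+2\|T_2-\Sigma\|.
\]
We square, use $(y+y')^2\le(1+\epsilon)y^2+(1+\epsilon^{-1})y'^2$, and take expectations. As $m$ was arbitrary, this proves \eqref{oracle} and \eqref{oracle2}.\qed

\begin{proof}[Proof of Corollary \ref{coro}]
Part (a) follows from \eqref{omega}. The same inequality gives $\omega_m(u)^2\le4\min(u,1)\mu_{m,2}^2$, and $\mu_{m,2}^2=V_m+\|\Sigma_m\|^2$. This proves (b).

In the Gaussian case, $V_m=(\Tr\Sigma_m)^2+\|\Sigma_m\|^2$. The variable $|\Pi_mx|^2$ is a weighted sum of squared standard Gaussians, so $\mu_{m,\beta}\le2\beta\Tr\Sigma_m$ by Minkowski's inequality. With $\beta=\log(en)$, the remainder in (a) is at most $CV_mL\log^2(en)/n^2\le CV_m/n$. This proves (c).
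\end{proof}

\subsection{Proof of Theorem \ref{lower} and Proposition \ref{fail}}

\noindent\textbf{A general construction.}
Let $\mathcal C$ be a linear subspace of $\F_2^p$. For $c\in\mathcal C$, let $u_c$ be the unit vector with coordinates $p^{-1/2}(-1)^{c_y}$. The models are the projections $\Pi_c=u_cu_c^\top$.

Let $W$ be a random set of coordinates of fixed cardinality $hp$. Assume that it contains each coordinate with probability $h$, and that all pairs of distinct coordinates have the same probability of lying in $W$. Assume also that $Q=h^2p\ge2$. Let $0<\lambda\le n$ and $\alpha=\lambda/n$. Let $\eta$ be independent of $W$, equal to $1$ and to $-1$ with probability $\alpha/2$ each, and to $0$ otherwise. We define $P_c$ as the law of
\[
x=\eta\,h^{-1}\big(u_c(y)\mathbf 1_{\{y\in W\}}\big)_{1\le y\le p}.
\]
This law is centered and bounded. We have $u_c^\top x=\eta$, and a direct computation gives
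\[
\Sigma=\alpha(1-s)u_cu_c^\top+\alpha sI,\qquad s=\frac{1-h}{h(p-1)}\le\frac1{hp}\le\frac12.
\]
Thus $B_c^2=\alpha^2s^2(p-1)$ and $V_c=\alpha(1-\alpha)$ under $P_c$, and
\begin{equation}\label{values}
R_c\le\alpha^2\Big(\frac1Q+\frac1\lambda\Big),\qquad\frac{\|\Sigma\|^2}{n}\le\frac{2\alpha^2}{\lambda},\qquad\mu_{c,\beta}=\alpha^{1/\beta}.
\end{equation}

Given a set $O$ of coordinates, say that a pair $(y,y')$ is hidden if some $c\in\mathcal C$ vanishes on $O$ and has $c_y\ne c_{y'}$. Consider the following condition.
\begin{quote}
(H) If $O$ is a union of at most $2\lambda$ possible values of $W$, then at least half of the $p^2$ pairs are hidden.
\end{quote}
We claim that under (H), every estimator $T$ satisfies
\begin{equation}\label{bayeslow}
\max_{c\in\mathcal C}\E_c\|T-\Sigma\|^2\ge\alpha^2/16.
\end{equation}
Draw $c$ uniformly, and reveal the variables $(\eta_i,W_i)$ together with the sample. Let $O$ be the union of the $W_i$ with $\eta_i\ne0$. The posterior law of $c$ is uniform on a coset of the subspace of words vanishing on $O$. For a hidden pair, the entry $\Sigma_{yy'}$ therefore takes the two values $\pm\alpha(1-s)/p$ with equal posterior probabilities. Its posterior variance is at least $\alpha^2/(4p^2)$. By Markov's inequality, with probability at least $1/2$, at most $2\lambda$ of the $\eta_i$ are nonzero. Summing over the hidden pairs proves \eqref{bayeslow}.

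\medskip\noindent\textbf{Proof of (a).}
Take $Q=\lceil64K\rceil$ and $\lambda=\lfloor\sqrt{\ell/(16Q)}\rfloor$. If $16Q^3\le\ell\le n^2$, then $Q\le\lambda\le n$. Let $h=1/(4\lambda)$, $p=16\lambda^2Q$ and $\mathcal C=\F_2^p$, and let $W$ be uniform among the sets of cardinality $hp=4\lambda Q$. Then $\log M\le p\le\ell$.

A set $O$ as in (H) has at most $p/2$ elements. Every pair of distinct coordinates which are not both in $O$ is hidden. The hidden fraction is thus at least $3/4-1/p\ge1/2$, and (H) holds. By \eqref{values}, $KR_c\le\alpha^2/32$, so for some $c$ the risk is at least $KR_c+\alpha^2/32$. Since $\alpha^2\ge\ell/(64Qn^2)$,
\[
\alpha^2=\mu_{c,\beta}^2\,(\alpha^2)^{1-1/\beta}\ge\frac{\mu_{c,\beta}^2}{64Q}\left(\frac{\ell}{n^2}\right)^{1-1/\beta}.
\]
This proves (a).

\medskip\noindent\textbf{Proof of (b).}
We need $Q\ge\lambda$ without paying a factor $Q$ in $\log M$. For this we use a Reed--Muller code, with a dimension count similar to the one in polynomial key distribution schemes \cite{Blu}.

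Fix an integer $v\ge1$ such that $v/(2v+2)>1/2-\epsilon$. For an integer $D\ge1$, put
\[
N_1=\binom{D+2v+1}{2v+1},\qquad N_2=\binom{D+v+1}{v+1},\qquad\lambda=\frac{N_1}{4N_2}.
\]
Let $Q$ be the smallest power of two which is at least $\max(2D,\lambda)$. Index the coordinates by $\F_Q^{2v+1}$, and let $W$ be a uniform affine subspace of dimension $v+1$. The affine group is transitive on pairs of distinct points, so $W$ has the required symmetry. Moreover $h=Q^{-v}$ and $h^2p=Q$. Fix a nonzero $\F_2$-linear map $\pi:\F_Q\to\F_2$. Let $\mathcal C$ consist of the words $\pi\circ f$, where $f$ is a polynomial over $\F_Q$ in $2v+1$ variables, of total degree at most $D$.

These polynomials form a space of dimension $N_1$, and vanishing on one value of $W$ imposes at most $N_2$ linear conditions. Those which vanish on a set $O$ as in (H) thus form a space of dimension at least $N_1/2\ge2$. It contains a nonconstant polynomial $f$. By the Schwartz--Zippel lemma, $f(y)\ne f(y')$ for at least a fraction $1-D/Q\ge1/2$ of the pairs. For each such pair, some $\gamma\in\F_Q$ satisfies $\pi(\gamma f(y))\ne\pi(\gamma f(y'))$, so the pair is hidden. Hence (H) holds.

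For fixed $v$, the number $\lambda$ is of exact order $D^v$, and $\log M\le N_1\log Q\le C_vD^{2v+2}$ for a constant $C_v$. Choose $D=\lfloor(\ell/C_v)^{1/(2v+2)}\rfloor$. Then $\log M\le\ell$, and for $\ell$ large enough
\[
64\,\ell^{1/2-\epsilon}\le\lambda\le\sqrt\ell\le n.
\]
By \eqref{values}, $R_c+\|\Sigma\|^2/n\le4\alpha^2/\lambda$. Comparing with \eqref{bayeslow} proves (b).\qed

\begin{proof}[Proof of Proposition \ref{fail}]
Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$, where $(e_i)$ is the canonical basis, so that $\Sigma=I/p$. For each set $J$ of $j$ coordinates, take the model spanned by $u_J=j^{-1/2}\sum_{i\in J}e_i$. Then $B_J^2$, $V_J$ and $\omega_J$ are all at most $1/p$, which gives the first claim.

Let $N_J$ be the number of observations supported in $J$. Then $\widehat\Sigma_J=N_J(jn)^{-1}u_Ju_J^\top$. The criterion in \eqref{pen} vanishes if $N_J=0$, and is always at most $-N_J(N_J-\vartheta)/(jn)^2$. Some set has $N_J\ge j>\vartheta$, so the minimum is negative and the selected set has $N_J\ge1$. For this set,
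\[
\|\widehat\Sigma_J-\Sigma\|\ge u_J^\top(\widehat\Sigma_J-\Sigma)u_J\ge\frac1{jn}-\frac1p\ge\frac1{2jn}.\qedhere
\]
\end{proof}

\subsection{Proof of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{elem}]
For (i), write $H=H^{1/2}\Pi H^{1/2}+H^{1/2}\Pi^\perp H^{1/2}$ and use $\|H^{1/2}\Pi H^{1/2}\|=\|\Pi H\Pi\|$.

For (ii), at least two of the $|Z_i|$ are not smaller than the absolute value of the median. So its square is at most $|Z_1Z_2|+|Z_1Z_3|+|Z_2Z_3|$.

For (iii), let $T\in\mathcal T$. The criterion in \eqref{md} is at most $\|T-\Sigma\|+\zeta$ at $T$, hence also at $\widehat T$. Testing against the normalized difference of $\widehat T$ and $T$ gives $\|\widehat T-T\|\le2\|T-\Sigma\|+2\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lone}]
The four terms of $xx^\top=aa^\top+ab^\top+ba^\top+bb^\top$ lie in mutually orthogonal spaces of matrices. Each of the two inner products therefore splits into four terms.

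By the Cauchy--Schwarz inequality, the term $aa^\top$ contributes at most $\sqrt{V_m/\nu}\,\|A\|$ to the first expectation and $V_m/\nu$ to the second. If $b'$ is an independent copy of $b$, then
\[
\E|b^\top Ab|\le B_m\|A\|,\qquad\E|Ab|^2\le B_m\|A\|^2,\qquad\E(b^\top b')^2\le B_m^2.
\]
So the term $bb^\top$ contributes at most $2B_m\|A\|$ and $4B_m^2$.

For the term $ab^\top$, put $\omega=\omega_m(1/\nu)$. From $\max_i|a_i|^2\le\tau+\sum_i(|a_i|^2-\tau)_+$ we get $\E\max_{i\le\nu}|a_i|^2\le\nu\omega$. By symmetrization, the first contribution is at most
\[
\frac2\nu\,\E\Big(\sum_i(a_i^\top Ab_i)^2\Big)^{1/2}\le\frac2\nu\Big(\E\max_i|a_i|^2\Big)^{1/2}\big(\nu\,\E|Ab|^2\big)^{1/2}\le2\sqrt{\omega B_m}\,\|A\|.
\]
Denote the second sample by primes, and symmetrize in each sample in turn. The second contribution is then at most
\[
\frac4{\nu^2}\,\E\Big(\sum_{i,j}(a_i^\top a'_j)^2(b_i^\top b'_j)^2\Big)^{1/2}\le\frac4{\nu^2}\Big(\E\max_i|a_i|^2\Big)\,\nu B_m\le4\omega B_m.
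\]
The term $ba^\top$ gives the same contributions. Adding them up proves the lemma.
\end{proof}

\end{document}
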